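# On the Loss Functions That Admit F-modeling based Empirical Bayes Estimation of Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon and Zhao found a loss function for which the Bayes estimator of a variance can be estimated from the empirical distribution function without smoothing. That loss puts only a finite penalty on overestimation. We determine all smooth scale-invariant losses whose Bayes rule can be estimated at the root-$N$ rate, and show that this drawback is unavoidable. A loss $\ell(\hat\sigma^2/\sigma^2)$ qualifies exactly when $r\ell'(r)$ is the Laplace transform of a function on $(0,\infty)$ that is square-integrable against every decaying exponential. We also quantify the trade-off. If $r\ell'(r)\sim Ar^\gamma$ with $\gamma>-1/2$, the local minimax mean squared error cannot be of smaller order than $(\log N)^{2\gamma+1}/N$. The bound has an explicit constant, which is attained for squared error, Stein's loss and relative squared error. Finally, a continuous exponential family admits F-modeling for some loss exactly when the recession cone of its support has an interior point. This includes Wishart matrices and excludes normal means with unknown variances.

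**Keywords:** Laplace transform, local minimax risk, Phragmén–Lindelöf principle, root-$N$ estimability.

## 1 Introduction

Robbins (1956) showed that the Bayes rule for Poisson data can be estimated by counting. For continuous data, the analogous formulas contain the marginal density and its derivatives, so they require smoothing. Efron (2014) calls the use of such formulas f-modeling, in contrast to g-modeling, which estimates the prior.

For variances, Robbins (1982) expressed the posterior mean through the marginal density and a tail integral. Kwon & Zhao (2023) compared several losses and discovered that the density disappears under $(\sigma^2/\hat\sigma^2-1)^2$. Only the marginal distribution function remains, and they named the plug-in method F-modeling. They remarked separately that this loss stays bounded under overestimation. This leads to our question. Which losses admit F-modeling, and can any of them put an infinite penalty on overestimation?

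Most theory for empirical Bayes estimation fixes a quadratic loss. Polyanskiy & Wu (2021) and Chen & Wu (2026) obtained sharp orders of the integrated regret in Poisson and normal models, and Kang et al. (2026) studied how these orders depend on the estimand. Benhaddou & Pensky (2013) obtained polynomial pointwise rates under finite smoothness, with the gamma family as an example.

The work closest to ours concerns linear functionals. Van der Vaart (1991) related regular root-$N$ estimation to a range condition. Butucea & Comte (2009) and Pensky (2014) treated deconvolution functionals whose Fourier transforms have a prescribed decay. Their upper bounds include rates within logarithmic factors of $N^{-1}$, and in that regime the lower bounds of Pensky (2014) leave a logarithmic gap. Golubev & Levit (1996) found exact constants over classes of analytic densities, whose least favorable members need not be mixtures.

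In this work, we characterize the losses that admit F-modeling and construct an estimator for each. All of them are bounded under overestimation. For losses whose penalty grows like a power, or levels off too slowly, we prove a lower bound with an explicit constant. It uses only growth conditions on the positive axis, with no assumption of analyticity or on a Fourier transform. For the other three losses listed by Kwon & Zhao (2023), it gives the exact asymptotic local minimax risk. We then identify the exponential families to which F-modeling extends. All proofs are in Appendix A.

## 2 Empirical Bayes Estimator for a General Loss

Let $s_i^2\mid\sigma_i^2\sim\sigma_i^2\chi^2_k/k$ independently for $i=1,\dots,N$, where the variances are a sample from an unknown prior. We estimate the Bayes rule at a fixed value $s_0^2$. Put $\alpha=k/2$, $X_i=\alpha s_i^2$, $x=\alpha s_0^2$ and $\lambda=1/\sigma^2$. The conditional density of $X_i$ is
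$$p_\lambda(t)=\lambda^\alpha t^{\alpha-1}e^{-\lambda t}/\Gamma(\alpha),\qquad t>0. \tag{1}$$
For a prior $G$ on $\lambda$, let $f_G$ and $F_G$ be the marginal density and distribution function. Let $F_N$ be the empirical distribution function of the $X_i$.

Estimating $\sigma^2$ by $d$ costs $L(d,\lambda)=\ell(d\lambda)$. We assume throughout that
$$\ell\in C^2(0,\infty),\quad \ell(1)=0,\quad \ell''(1)>0,\quad (r-1)\ell'(r)>0\ \ (r\ne1), \tag{2}$$
and write $\psi(r)=r\ell'(r)$. The Bayes rule $d_G$ minimizes
$$R_G(d)=\int L(d,\lambda)\,p_\lambda(x)\,dG(\lambda).$$

Since $L$ need not be convex, we work near a prior with a nondegenerate minimum. Call $(G_0,x)$ *regular* if $R_{G_0}$ has a minimizer $d_0$ with $R_{G_0}''(d_0)>0$ and $\inf_{|d-d_0|>\eta}R_{G_0}(d)>R_{G_0}(d_0)$ for every $\eta>0$. A point mass is regular with every $x$. Define
$$\mathcal U_\epsilon(K)=\{(1-\epsilon)G_0+\epsilon Q:\ Q\text{ is a probability measure on }K\},$$
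and write $\mathcal U_\epsilon$ when $K=(0,\infty)$.

The prior is identifiable, so every Bayes rule is formally a functional of $F_G$. We therefore take the defining property of F-modeling to be that the rule can be estimated as fast as $F_G$ itself. Let $(G_0,x)$ be regular, with $G_0$ compactly supported in $(0,\infty)$. The Bayes rule is *root-$N$ estimable* at $(G_0,x)$ if, for every compact $K$, there are $\epsilon>0$ and estimators $\hat d$ with
$$\limsup_{N\to\infty}\ \sup_{G\in\mathcal U_\epsilon(K)}N^{1/2}E_G|\hat d-d_G|<\infty. \tag{3}$$
The loss *admits F-modeling* if this holds at every such pair. Any estimator is allowed in (3), so our negative results also apply to g-modeling.

We say that $\ell$ has the *kernel* $\kappa$ if $\kappa$ vanishes on some half-line $(-\infty,-c)$ and
$$\psi(r)=\int\kappa(u)e^{-ru}\,du,\qquad \int\kappa(u)^2e^{-ru}\,du<\infty\qquad(r>0). \tag{4}$$
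The smallest such $c\ge0$ is the *reach* of the kernel. Functions that agree almost everywhere are identified.

**Theorem 2.1.** *Assume Model (1) and a loss with kernel $\kappa$ and reach $c$. If $G$ is compactly supported and $cd<x$, then*
$$R_G'(d)=\int h_d\,dF_G,\qquad h_d(t)=\frac1{d^2}\Big(\frac xt\Big)^{\alpha-1}\kappa\Big(\frac{t-x}d\Big).$$

Fix an interval $I=[d_-,d_+]\subset(0,\infty)$ with $cd_+<x$. We define $\hat d_F$ as the smallest minimizer over $I$ of
$$\hat R(d)=\int_{d_-}^d\Big(\int h_v\,dF_N\Big)dv. \tag{5}$$
No bandwidth is involved, and $I$ serves only as a truncation.

**Theorem 2.2.** *Assume the loss of Theorem 2.1. Let $(G_0,x)$ be regular, with $G_0$ compactly supported and $d_-<d_0<d_+$. Then $\hat d_F$ satisfies (3) for every compact $K$ and all small $\epsilon$. Under $G_0$, $N^{1/2}(\hat d_F-d_0)$ is asymptotically normal with mean zero and variance $\int h_{d_0}^2\,dF_{G_0}/R_{G_0}''(d_0)^2$.*

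The loss $(1/r-1)^2$ has kernel $2(1-u)$ on $u>0$. In this case $\hat d_F$ is the projection onto $I$ of
$$\frac k2\left\{\frac{\sum_{s_j^2>s_0^2}(s_j^2)^{2-k/2}}{\sum_{s_j^2>s_0^2}(s_j^2)^{1-k/2}}-s_0^2\right\},$$
which is the estimator of Kwon & Zhao (2023). Their loss is not the only example. The symmetric loss $(\hat\sigma^2-\sigma^2)^2/(\hat\sigma^2+\sigma^2)^2$ has kernel $4(1-3u+u^2)e^{-u}$ on $u>0$. The loss with $\ell'(r)=e^{cr}(r-1)/r^3$ has kernel $1-c-u$ on $u>-c$, so every reach occurs.

## 3 Theoretical Properties

We first show that the construction of Section 2 covers every possible case.

**Theorem 3.1.** *Assume (1) and (2). Let $(G_0,x)$ be regular, with $G_0$ compactly supported. The Bayes rule is root-$N$ estimable at $(G_0,x)$ if and only if $\ell$ has a kernel whose reach satisfies $cd_0<x$.*

Thus the prior, the degrees of freedom and the sample variance matter only through the ratio $ks_0^2/d_0$.

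**Corollary 3.1.** *Assume (1) and (2).*

*(i) The loss admits F-modeling if and only if it has a kernel of reach zero. In that case $\ell(\infty)<\infty$ and $\ell(\infty)-\ell(r)=o(r^{-1/2})$.*

*(ii) If the loss has a kernel of reach $c>0$, then $\limsup_{r\to\infty}r^{-1}\log\ell(r)=c$.*

*(iii) If $\ell(r)\to\infty$ and $\log\ell(r)=o(r)$ as $r\to\infty$, the Bayes rule is root-$N$ estimable at no pair. If $\ell$ is also real-analytic, (3) fails for every compact interval $K$ whose interior contains the support of $G_0$.*

In particular, no loss that is convex in $\hat\sigma^2$ or in $\log\hat\sigma^2$ admits F-modeling. An unbounded penalty is compatible with the root-$N$ rate only if it grows exponentially. Even then the rate is lost as soon as the Bayes rule inflates $s_0^2$ by a factor of $k/(2c)$, as it does for small sample variances.

We next ask what a heavier penalty costs, now with no restriction on the support of the prior. Suppose that, for some $\beta_2\ge\beta_1>-\alpha$, $A>0$ and $\gamma\ge-1/2$,
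$$|\psi(r)|+|r\psi'(r)|\le C(r^{\beta_1}+r^{\beta_2}),\qquad \psi(r)\sim Ar^\gamma\quad(r\to\infty). \tag{6}$$
The first condition makes the Bayes rule stable under arbitrary contamination. For $\gamma>0$, the second implies $\ell(r)\sim Ar^\gamma/\gamma$. The local minimax risk is
$$\mathcal M_N(\epsilon)=\inf_{\hat d}\sup_{G\in\mathcal U_\epsilon}E_G(\hat d-d_G)^2 .$$
Let $D=d_0^2R_{G_0}''(d_0)/f_{G_0}(x)$ be the curvature of the posterior risk in $\log d$, and put
$$C_*=\frac{A^2d_0^{2\gamma+2}}{D^2x^{2\gamma+1}f_{G_0}(x)},\qquad
v_N=\begin{cases}\dfrac{(\pi^{-1}\log N)^{2\gamma+1}}{\pi(2\gamma+1)},&\gamma>-1/2,\\[2mm] \pi^{-1}\log\log N,&\gamma=-1/2.\end{cases}$$

**Theorem 3.2.** *Assume (1), (2) and (6). For every regular pair $(G_0,x)$ and all small $\epsilon>0$,*
$$\limsup_{N\to\infty}\frac N{v_N}\mathcal M_N(\epsilon)\ge C_*.$$

The proof attaches to the loss a function that is analytic in a half-plane, even when the loss is not analytic. Its size on the positive axis is set by the penalty, and its size on the imaginary axis bounds the risk from below. It cannot be large on the first axis and small on the second.

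The constant cannot be improved. Consider the *power losses*
$$\psi(r)=A(r^\gamma-r^\beta),\qquad A>0,\quad-\alpha<\beta<\gamma. \tag{7}$$
For these, every pair is regular and $d_G=x\{M_\beta(G)/M_\gamma(G)\}^{1/(\gamma-\beta)}$, where
$$M_a(G)=\frac1{\Gamma(\alpha)}\int(\lambda x)^{\alpha+a}e^{-\lambda x}\,dG(\lambda).$$
We estimate $M_a$ by a spectral cut-off, as in Butucea & Comte (2009):
$$\hat M_a=\frac1{2\pi N}\sum_{j=1}^N\int_{-T}^T\frac{\Gamma(\alpha+a+i\xi)}{\Gamma(\alpha+i\xi)}\Big(\frac{X_j}x\Big)^{i\xi}d\xi,\qquad T=\frac{\log N}\pi+(\log N)^{1/2}. \tag{8}$$
Project $\hat M_\beta$ and $\hat M_\gamma$ onto a fixed compact subinterval of $(0,\infty)$ whose interior contains $M_\beta(G_0)$ and $M_\gamma(G_0)$. Let $\hat d_T$ be the resulting plug-in estimator.

**Theorem 3.3.** *Assume (1) and (7), and let $G_0$ and $x$ be arbitrary. If $\gamma\ge-1/2$, then*
$$\lim_{\epsilon\to0}\liminf_{N\to\infty}\frac N{v_N}\mathcal M_N(\epsilon)=\lim_{\epsilon\to0}\limsup_{N\to\infty}\frac N{v_N}\mathcal M_N(\epsilon)=C_*,$$
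*and $\hat d_T$ attains this constant. If $\gamma<-1/2$, then $\mathcal M_N(\epsilon)=O(N^{-1})$ for small $\epsilon$.*

Table 1 lists the consequences, with the labels of Kwon & Zhao (2023). Squared error is not scale-invariant, but it has the same Bayes rule as the loss shown. The second row shows how narrow the margin is: their loss no longer admits F-modeling when it is applied to standard deviations.

| Loss | $\ell(r)$ | $(\gamma,\beta)$ | Order of $\mathcal M_N$ |
|---|---|---|---|
| $L_1$ | $(1/r-1)^2$ | $(-1,-2)$ | $O(N^{-1})$ |
| $(\sigma/\hat\sigma-1)^2$ | $(r^{-1/2}-1)^2$ | $(-1/2,-1)$ | $N^{-1}\log\log N$ |
| $L_0$ (squared error) | $1/r+\log r-1$ | $(0,-1)$ | $N^{-1}\log N$ |
| $L_2$ (Stein) | $r-\log r-1$ | $(1,0)$ | $N^{-1}(\log N)^3$ |
| $L_1'$ | $(r-1)^2$ | $(2,1)$ | $N^{-1}(\log N)^5$ |

*Table 1. Local minimax mean squared error for the Bayes rule, for $k>-2\beta$. All rows apply when $k\ge5$.*

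## 4 Other Exponential Families

Kwon & Zhao (2023) proposed extending F-modeling to other models, and mentioned unknown means together with unknown variances. Consider
$$p_\lambda(t)=\omega(t)\exp\{-\lambda^Tt-b(\lambda)\},\qquad t\in\Omega,\ \lambda\in\Lambda, \tag{9}$$
where $\Omega,\Lambda\subset\mathbb R^m$ are nonempty, open and convex, and $\omega$ is positive and continuous. The *recession cone* of $\Omega$ is $\mathcal C=\{u:\Omega+u\subset\Omega\}$.

An *estimation problem* consists of a continuous estimand $\tau(\lambda)$, whose range is an open interval of actions, and a loss $L(d,\lambda)\ge0$. We require that $L$, $\partial_dL$ and $\partial_d^2L$ be continuous, that $\partial_dL$ have the sign of $d-\tau(\lambda)$, and that $\partial_d^2L>0$ at $d=\tau(\lambda)$. No invariance is assumed. The definitions of Section 2 carry over, with $x\in\Omega$ and $K\subset\Lambda$.

**Theorem 4.1.** *Model (9) has an estimation problem that admits F-modeling if and only if $\mathcal C$ has an interior point.*

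Suppose we observe $Y\sim N(\mu,\sigma^2)$ independently of $s^2$. The statistic $(Y,(Y^2+ks^2)/2)$ follows Model (9) with $\Omega=\{t_2>t_1^2/2\}$. The recession cone of this set is a ray.

**Corollary 4.1.** *For normal means with unknown variances and an arbitrary joint prior, no estimation problem admits F-modeling.*

This applies, for example, to the weighted quadratic loss for which Zhao & Sugasawa (2026) develop density-based estimators.

For covariance matrices, $\mathcal C$ is the positive semidefinite cone, and an explicit formula is available. Let $kS\mid\Sigma\sim W_p(k,\Sigma)$ with $k\ge p$. Put $\nu=(p+1)/2$ and
$$L(\hat\Sigma,\Sigma)=1-|\hat\Sigma^{-1}\Sigma|^{\nu}\{1-\nu\operatorname{tr}(\hat\Sigma^{-1}\Sigma-I_p)\}. \tag{10}$$
This loss is invariant under linear changes of coordinates and equals $(\sigma^2/\hat\sigma^2-1)^2$ when $p=1$.

**Theorem 4.2.** *The loss (10) is nonnegative and vanishes only at $\hat\Sigma=\Sigma$. For a compactly supported prior, with marginal law $F$ of $S$, the Bayes rule at $S_0$ is*
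$$\hat\Sigma_B=\frac k{p+1}\left\{\frac{\int_{S\succ S_0}S\,|S|^{\nu-k/2}\,dF(S)}{\int_{S\succ S_0}|S|^{\nu-k/2}\,dF(S)}-S_0\right\},$$
*where $S\succ S_0$ means that $S-S_0$ is positive definite.*

Replacing $F$ by the empirical law gives a matrix version of the Kwon–Zhao estimator, again without a bandwidth.

## 5 Conclusion

A finite penalty on overestimation is necessary for F-modeling under a scale-invariant loss. A penalty of order $r^\gamma$ costs at least a factor $(\log N)^{2\gamma+1}$ in mean squared error, and the power losses attain the bound.

These results concern the Bayes rule at a fixed sample variance. They do not determine the regret integrated over $s_0^2$. Theorem 3.2 bounds an upper limit, and we have proved the corresponding lower limit only for power losses. Corollary 4.1 does not cover the smaller model in which means and variances are known to be independent.

## A Technical proofs

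The letter $C$ denotes a constant that may change from line to line. We use the Phragmén–Lindelöf principle in the following form: a function analytic on a closed quadrant, bounded on its two edges and of size $O(e^{C|z|})$, is bounded. The first two lemmas hold for any estimation problem in Model (9).

**Lemma A.1.** *Let $(G_0,x)$ be regular and let $K$ contain the support of $G_0$. Suppose $\partial_d^jL(d,\lambda)p_\lambda(x)$, $j=0,1,2$, are bounded for $\lambda\in K$, locally uniformly in $d$. There are $c_1>0$ and a compact interval $I_0$, with $d_0$ in its interior, such that for small $\epsilon$ and all $G\in\mathcal U_\epsilon(K)$,*
$$R_G''\ge c_1\ \text{on }I_0,\qquad R_G(d)-R_G(d_G)\ge c_1\min\{(d-d_G)^2,1\}\ \text{ for all }d.$$
*Moreover, $d_G$ is the only zero of $R_G'$ in $I_0$, and $\sup_G|d_G-d_0|\to0$ as $\epsilon\to0$.*

*Proof.* Choose $I_0$ on which $R_{G_0}''>0$. On $I_0$ we have $R_G^{(j)}=R_{G_0}^{(j)}+O(\epsilon)$ uniformly for $j\le2$, and everywhere $R_G\ge(1-\epsilon)R_{G_0}$. Thus, outside any fixed neighborhood of $d_0$, $R_G$ exceeds $R_G(d_0)$ by a fixed amount when $\epsilon$ is small. Strong convexity on $I_0$ gives the rest. ∎

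The boundedness assumption holds for compact $K$. Under (1) and the first condition in (6), it also holds for $K=(0,\infty)$.

The next lemma is a version of the range condition of van der Vaart (1991), proved here without assuming that the estimator is regular.

**Lemma A.2.** *(a) Let $K$ be compact and convex, with nonempty interior, and contain the support of $G_0$. Suppose (3) holds with $\epsilon$ small enough for Lemma A.1. Let $Q$ be a probability measure on $K$ that is at least a positive multiple of Lebesgue measure on $K$. Put $G_1=(1-\epsilon)G_0+\epsilon Q$ and $d_1=d_{G_1}$. Then some function $h$ satisfies*
$$E_\lambda h^2<\infty,\qquad E_\lambda h=\partial_dL(d_1,\lambda)\,p_\lambda(x) \tag{11}$$
*for all $\lambda$ in the interior of $K$.*

*(b) If the Bayes rule is root-$N$ estimable at $(G_0,x)$, some $h$ satisfies (11) with $d_1=d_0$ for all $\lambda\in\Lambda$.*

*Proof.* (a) Write $a(\lambda)=\partial_dL(d_1,\lambda)p_\lambda(x)$. Let $g\ne0$ be bounded on $K$ with $\int g=0$. Then $G_\theta=G_1+\theta g\,d\lambda$ lies in $\mathcal U_\epsilon(K)$ for small $|\theta|$. Put $u=\int p_\lambda g\,d\lambda$ and $J=\int u^2/f_{G_1}$. We have $J<\infty$ because $|u|\le Cf_{G_1}$, and $J>0$ by uniqueness of Laplace transforms.

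Take $\theta=(NJ)^{-1/2}$. The $\chi^2$ divergence between the two laws of the sample is $(1+1/N)^N-1\le e-1$, so their total variation distance is below $2/3$. The two mean absolute errors of any estimator therefore sum to at least $|d_{G_\theta}-d_1|/3$. By the implicit function theorem,
$$d_{G_\theta}-d_1=-\theta\int ag\,\big/R_{G_1}''(d_1)+o(\theta).$$
Letting $N\to\infty$ in (3) gives $|\int ag|\le CJ^{1/2}$, with $C$ independent of $g$.

Thus $u/f_{G_1}\mapsto\int ag$ is a bounded linear functional on a subspace of $L^2(F_{G_1})$. By the Riesz theorem, some $h\in L^2(F_{G_1})$ satisfies $\int(E_\lambda h-a)g\,d\lambda=0$ for all such $g$. After subtracting a constant from $h$, (11) holds for almost every $\lambda\in K$. The set where $E_\lambda h^2<\infty$ is convex, so it contains the interior of $K$. Both sides of the identity are continuous there.

(b) For large $K$, $\partial_dL(d_0,\cdot)$ takes both signs on $K$. Mixing the uniform law with a point mass gives a $Q$ with $R_Q'(d_0)=0$, and then $d_1=d_0$. Let $K$ increase to $\Lambda$. By uniqueness of Laplace transforms, the functions $h$ from (a) all agree. ∎

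**Proof of Theorem 2.1.** The substitution $t=x+du$ gives
$$E_\lambda h_d=\frac{p_\lambda(x)}d\int_{-x/d}^\infty\kappa(u)e^{-d\lambda u}\,du=\frac{\psi(d\lambda)}d\,p_\lambda(x)=\partial_dL(d,\lambda)\,p_\lambda(x).$$
Now integrate with respect to $G$. ∎

**Proof of Theorem 2.2.** Enlarge $K$ to contain the support of $G_0$. For $v\in I$, $h_v$ vanishes below $x-cd_+>0$. Hence, with $r=d_-\min K/2$,
$$\int h_v^2\,dF_G\le C\int\kappa(u)^2e^{-ru}\,du \tag{12}$$
uniformly in $v\in I$ and $G\in\mathcal U_\epsilon(K)$.

Let $Z(v)=\int h_v\,d(F_N-F_G)$, and let $\Delta(\eta)$ be the integral of $|Z|$ over $I\cap[d_G-\eta,d_G+\eta]$. Then $E\Delta(\eta)^2\le C\eta^2/N$. Since $\hat R(\hat d_F)\le\hat R(d_G)$, Lemma A.1 gives $(\hat d_F-d_G)^2\le C\Delta(|\hat d_F-d_G|)$. By Markov's inequality,
$$P(\eta<|\hat d_F-d_G|\le2\eta)\le C/(N\eta^2).$$
Summing over $\eta,2\eta,4\eta,\dots$ gives a bound of the same form for $P(|\hat d_F-d_G|>\eta)$. Integrating it proves (3).

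By (12) and approximation of $\kappa$ by continuous functions with compact support in $(-c,\infty)$, the map $v\mapsto h_v$ is continuous in $L^2(F_{G_0})$. Therefore, under $G_0$ and uniformly for bounded $y$,
$$N\{\hat R(d_0+yN^{-1/2})-\hat R(d_0)\}=yN^{1/2}Z(d_0)+\tfrac12y^2R_{G_0}''(d_0)+o_P(1).$$
With the tightness just proved, this gives $\hat d_F-d_0=-Z(d_0)/R_{G_0}''(d_0)+o_P(N^{-1/2})$. The central limit theorem applies, and $\int h_{d_0}\,dF_{G_0}=0$. ∎

**Proof of Theorem 3.1.** Sufficiency follows from Theorem 2.2. For necessity, take $h$ from Lemma A.2(b) and set
$$\kappa(u)=d_0^2\,h(x+d_0u)\,(1+d_0u/x)^{\alpha-1},\qquad u>-x/d_0,$$
with $\kappa=0$ elsewhere. Then (11) says that $\psi(r)=\int\kappa(u)e^{-ru}du$ for all $r>0$.

Apply Lemma A.2(a) again, now with $R_Q'(d_0)<0$, so that $d_1>d_0$. On an open interval, this represents $\psi$ as the Laplace transform of a function vanishing below $-x/d_1$. By uniqueness, $\kappa$ vanishes below $-x/d_1$, and so $cd_0<x$.

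On the support of $\kappa$, the point $t=x+d_0u$ is now bounded away from zero. Hence $\kappa(u)^2e^{-ru}\le C_rh(t)^2p_{r/(2d_0)}(t)$, which is integrable by (11). ∎

**Proof of Corollary 3.1.** (i) For a point mass, $d_0$ does not depend on $x$. Letting $x\to0$ in Theorem 3.1 forces $c=0$, and $c=0$ is sufficient. If $c=0$, then for each $\eta>0$ and $r\ge1$,
$$|\psi(r)|\le(2r)^{-1/2}\|\kappa\|_{L^2(0,\eta)}+C_\eta e^{-\eta r}.$$
Thus $\ell'(r)=o(r^{-3/2})$, and we integrate.

(ii) Clearly $\ell(r)=O(e^{cr})$ as $r\to\infty$. Suppose the upper limit is less than $c$. Then, for some $c'\in(0,c)$ and all $r\ge1$,
$$0\le\int\kappa_1(u)e^{-ru}du=\int_r^{r+1}\psi\le(r+1)\ell(r+1)\le Ce^{c'r},$$
where $\kappa_1(u)=\kappa(u)(1-e^{-u})/u$. The part of the first integral over $u>-c'$ is also $O(e^{c'r})$. So the entire function
$$\Psi(z)=\int_{-c}^{-c'}\kappa_1(u)e^{-z(u+c')}du$$
is bounded on the positive axis. It is of exponential type and bounded on $\operatorname{Re}z\le0$. By the Phragmén–Lindelöf principle and Liouville's theorem it is constant, and letting $z\to-\infty$ shows that it is zero. Hence $\kappa$ vanishes on $(-c,-c')$, contrary to the definition of $c$.

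(iii) The first claim follows from Theorem 3.1, (i) and (ii). For the second, suppose (3) holds for one such $K$. Since $1/d_0$ is interior to $K$, both choices of $Q$ in the proof of Theorem 3.1 are available. That proof gives a $\kappa$ representing $\psi$ on an open interval. Its Laplace transform converges for all larger $r$, so analyticity gives (4) for all large $r$. The growth arguments in (i) and (ii) use only large $r$, and give a contradiction. ∎

The next lemma is a Szegő-type inequality. Write $\langle\xi\rangle=(1+\xi^2)^{1/2}$ and $v(T)=(2\pi)^{-1}\int_{-T}^T\langle\xi\rangle^{2\gamma}d\xi$, so that $v(\pi^{-1}\log N)\sim v_N$.

**Lemma A.3.** *Let $\gamma\ge-1/2$. Let $B_1$ be analytic and $O(e^{C|z|})$ on $\operatorname{Re}z\ge0$. Suppose $r^{-\gamma}B_1(r+i\eta)\to A_1>0$ as $r\to\infty$, uniformly for $|\eta|\le1$. Then*
$$\limsup_{T\to\infty}\frac1{2\pi v(T)}\int_{-T}^T|B_1(i\xi)|^2d\xi\ge A_1^2.$$

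*Proof.* Suppose the upper limit is less than $\mu<\infty$. Then
$$\int_{-T}^T|B_1(i\xi)|^2d\xi\le\mu\int_{-T}^T\langle\xi\rangle^{2\gamma}d\xi+C\qquad\text{for all }T>0. \tag{13}$$
Put $U(z)=(1+z)^{-\gamma}B_1(z)$ and $U_1(z)=\frac12\int_{-1}^1U(z+i\eta)d\eta$. Then $U_1(r)\to A_1$. By (13) and the Cauchy–Schwarz inequality, $|U_1(i\xi)|^2\le C\langle\xi\rangle\log(2+|\xi|)$. The Phragmén–Lindelöf principle, applied in both quadrants, shows that $(1+z)^{-2/3}U_1(z)$ is bounded on the half-plane.

Integrating $2rU_1(z)/(z^2-r^2)$ around large half-discs now gives the Poisson formula
$$U_1(r)=\int P_r(\xi)U_1(i\xi)\,d\xi,\qquad P_r(\xi)=\frac r{\pi(r^2+\xi^2)}.$$
Since $|\partial_\xi\log P_r|\le1/r$, Jensen's inequality yields $|U_1(r)|^2\le e^{1/r}\int P_r(\xi)|U(i\xi)|^2d\xi$. Integrate over $1\le r\le n$ against $e^{-1/r}dr/r$, and use
$$\int_1^nP_r(\xi)\frac{dr}r\le\frac1\pi\int_0^n\frac{dr}{r^2+\langle\xi\rangle^2}=\frac{\arctan(n/\langle\xi\rangle)}{\pi\langle\xi\rangle}.$$
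We obtain
$$\{A_1^2+o(1)\}\log n\le\int|B_1(i\xi)|^2m_n(\xi)\,d\xi,\qquad m_n(\xi)=\frac{\arctan(n/\langle\xi\rangle)}{\pi\langle\xi\rangle^{2\gamma+1}}.$$

Because $\gamma\ge-1/2$, $m_n$ decreases to zero in $|\xi|$. It is therefore a mixture of indicators of intervals $[-T,T]$, with total mass at most $1/2$. By (13), the last integral is at most
$$\mu\int\frac{\arctan(n/\langle\xi\rangle)}{\pi\langle\xi\rangle}d\xi+C\le\mu\Big(\int_0^n\frac{d\xi}{\langle\xi\rangle}+\frac2\pi\Big)+C=\mu\log n+O(1).$$
Hence $\mu\ge A_1^2$. ∎

**Proof of Theorem 3.2.** Write $u^*(\xi)=\int u(y)e^{i\xi y}dy$, and let $\star$ denote convolution.

*Step 1: the logarithmic scale.* Regard $G$ as the law of $w=-\log(\lambda x)$. Then $\log(X_j/x)$ has density $q_G=\varphi\star G$, where
$$\varphi(y)=\exp(\alpha y-e^y)/\Gamma(\alpha),\qquad\varphi^*(\xi)=\Gamma(\alpha+i\xi)/\Gamma(\alpha).$$
In particular, $q_G(0)=xf_G(x)$. Define
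$$S_G(d)=xdR_G'(d)=\int a_d\,dG,\qquad a_d(w)=\psi(de^{-w}/x)\,\varphi(-w).$$
By (6), $a_d$ is integrable, and $a_d$ and $\partial_da_d$ are bounded uniformly for $d\in I_0$.

Let $Q$ be the Cauchy law for $w$. Put $G_1=(1-\epsilon)G_0+\epsilon Q$, $d_1=d_{G_1}$ and $q_1=q_{G_1}$. The density $q_1$ is continuous and at least a positive multiple of $(1+y^2)^{-1}$.

Fix $\delta\in(0,1)$. Choose a smooth even probability density $\zeta$, supported on some $[-\rho,\rho]$, such that
$$\zeta^*(y)^2/q_1(y)\le(1+\delta)/q_1(0)\qquad\text{for all }y. \tag{14}$$
A sufficiently large dilation of a fixed density will do. Near zero, use continuity and $|\zeta^*|\le1$. Elsewhere, use $|\zeta^*(y)|\le C/(\rho|y|)$.

*Step 2: an analytic function.* For $\operatorname{Re}z\ge0$, define
$$B(z)=\frac1{\Gamma(\alpha+z)}\int_0^\infty\psi(d_1t/x)\,t^{\alpha+z-1}e^{-t}dt,\qquad B_1(z)=\int B(z+i\eta)\zeta(\eta)\,d\eta.$$
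Both are analytic by (6), and $a_{d_1}^*(-\xi)=B(i\xi)\varphi^*(\xi)$. If $Z_r$ is a gamma variable of shape $\alpha+r$, then
$$B(r+i\xi)=E\{\psi(d_1Z_r/x)Z_r^{i\xi}\}\big/E(Z_r^{i\xi}). \tag{15}$$
The numerator is bounded by a polynomial in $r$. For the denominator,
$$|EZ_r^{i\xi}|^{-2}=\prod_{j\ge0}\Big\{1+\frac{\xi^2}{(\alpha+r+j)^2}\Big\}\le|\varphi^*(\xi)|^{-2}\le Ce^{C|\xi|}.$$
So $B$ and $B_1$ are $O(e^{C|z|})$.

As $r\to\infty$, $Z_r/r\to1$ and $r^{-\gamma}\psi(d_1Z_r/x)\to A_1=A(d_1/x)^\gamma$ in probability. The latter variables are bounded in absolute value by $C\{(Z_r/r)^\gamma+(Z_r/r)^{\min(\beta_1,\gamma)}\}$, so they are bounded in $L^2$ for large $r$. Dividing both expectations in (15) by $r^{i\xi}$ shows that $r^{-\gamma}B(r+i\xi)\to A_1$ uniformly for bounded $\xi$. Lemma A.3 therefore applies to $B_1$. Since $v(T)\to\infty$,
$$\limsup_{T\to\infty}\frac{V(T)}{v(T)}\ge A_1^2,\qquad V(T)=\frac1{2\pi}\int_{\rho\le|\xi|\le T}|B_1(i\xi)|^2d\xi. \tag{16}$$

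*Step 3: a family of priors.* Let $T_N=(1-\delta)\pi^{-1}\log N$ and $V=V(T_N)$, which is positive for large $N$. Define real functions $H$, $u$ and $g$ by
$$H^*(\xi)=V^{-1/2}\,\overline{B_1(i\xi)}\,\mathbb I(\rho\le|\xi|\le T_N),\qquad u=\zeta^*H,\qquad g^*=u^*/\varphi^*.$$
Then $\int H^2=1$, $u^*=\zeta\star H^*$ and $u=\varphi\star g$. Also $\int g=u^*(0)=0$. By Fourier inversion,
$$\int a_{d_1}g=\frac1{2\pi}\int B(i\xi)u^*(\xi)\,d\xi=\frac1{2\pi}\int B_1(i\xi)H^*(\xi)\,d\xi=V^{1/2}. \tag{17}$$

The function $u^*$ is supported on $|\xi|\le T_N+\rho$. It and its first two derivatives are bounded uniformly in $N$, by the Cauchy–Schwarz inequality. By Stirling's formula and Cauchy's estimate, $1/\varphi^*$ and its first two derivatives are $O(\langle\xi\rangle^Ce^{\pi|\xi|/2})$. Therefore
$$(1+w^2)|g(w)|\le\|g^*\|_1+\|(g^*)''\|_1\le C(\log N)^CN^{(1-\delta)/2}.$$

Put $\theta_N=N^{-1/2}\log N$. Uniformly for $|\theta|\le\theta_N$, the function $|\theta g|$ is $o(1)$ times the Cauchy density. Hence $G_\theta=G_1+\theta g\,dw$ belongs to $\mathcal U_\epsilon$, $\theta_N\|g\|_1\to0$, and $q_{G_\theta}\ge\{1-o(1)\}q_1$. By (14), the Fisher information of one observation satisfies
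$$J(\theta)=\int u^2/q_{G_\theta}\le\{1+\delta+o(1)\}/q_1(0).$$

*Step 4: the risk bound.* Let $d(\theta)=d_{G_\theta}$. By Lemma A.1 and (17),
$$|d(\theta)-d_1|\le C|\theta|V^{1/2}\le C\theta_N\|g\|_1\to0.$$
It follows that $|\int(a_{d(\theta)}-a_{d_1})g|\le CV^{1/2}\theta_N\|g\|_1=o(V^{1/2})$. Differentiating $S_{G_\theta}\{d(\theta)\}=0$ gives, uniformly in $\theta$,
$$d'(\theta)=-\{1+o(1)\}V^{1/2}/S_{G_1}'(d_1).$$

The van Trees inequality (Gill & Levit, 1995), with the squared cosine prior on $[-\theta_N,\theta_N]$, bounds the maximum mean squared error of any estimator below by
$$\frac{\inf_\theta d'(\theta)^2}{N\sup_\theta J(\theta)+\pi^2\theta_N^{-2}}.$$
Since $\theta_N^{-2}=o(N)$,
$$N\mathcal M_N(\epsilon)\ge\{1+o(1)\}\frac{q_1(0)\,V(T_N)}{(1+\delta)\,S_{G_1}'(d_1)^2}. \tag{18}$$
The bound (16) also holds along $T_N$, because $V$ is monotone and $v(T_{N+1})/v(T_N)\to1$. Moreover, $v(T_N)/v_N\to(1-\delta)^{2\gamma+1}$. Letting $\delta\to0$ gives
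$$\limsup_{N\to\infty}\frac N{v_N}\mathcal M_N(\epsilon)\ge\frac{A^2(d_1/x)^{2\gamma}\,xf_{G_1}(x)}{\{xd_1R_{G_1}''(d_1)\}^2}.$$
The left side is nondecreasing in $\epsilon$, and the right side tends to $C_*$ as $\epsilon\to0$. ∎

**Proof of Theorem 3.3.** We keep the preceding notation. Under (7),
$$S_G(d)=A\{(d/x)^\gamma M_\gamma-(d/x)^\beta M_\beta\}.$$
This changes sign once, and $S_G'(d_G)=A(\gamma-\beta)(d_G/x)^\gamma M_\gamma/d_G>0$. Hence every pair is regular, and
$$C_*=\frac{d_0^2\,q_{G_0}(0)}{(\gamma-\beta)^2M_\gamma(G_0)^2}.$$

Suppose first that $\gamma\ge-1/2$. Let $b_a(\xi)=\Gamma(\alpha+a+i\xi)/\Gamma(\alpha+i\xi)$, so that $b_a(\xi)\sim(i\xi)^a$ as $|\xi|\to\infty$. Here $B(i\xi)=A\{(d_1/x)^\gamma b_\gamma(\xi)-(d_1/x)^\beta b_\beta(\xi)\}$. Thus $B_1(i\xi)\sim A_1(i\xi)^\gamma$ and $V(T)/v(T)\to A_1^2$. By (18), the lower bound holds with $\liminf$.

For the upper bound, take $T$ as in (8). Then $\hat M_a$ is the average of $H_a\{\log(X_j/x)\}$, where
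$$H_a(y)=\frac1{2\pi}\int_{-T}^Tb_a(\xi)e^{i\xi y}d\xi.$$
We have $E_\lambda(X_j/x)^{i\xi}=(\lambda x)^{-i\xi}\varphi^*(\xi)$, and Mellin inversion gives $(2\pi)^{-1}\int\Gamma(\alpha+a+i\xi)t^{-i\xi}d\xi=t^{\alpha+a}e^{-t}$. So the error $\Delta_a=\hat M_a-M_a(G)$ satisfies, uniformly over all priors,
$$|E\Delta_a|\le C\int_{|\xi|>T}|\Gamma(\alpha+a+i\xi)|\,d\xi\le CT^Ce^{-\pi T/2}=o(N^{-1/2}).$$
Consequently $NE\Delta_a^2\le\int H_a^2q_G+o(1)$. Since $|H_a|\le CT^C$, also $E\Delta_a^4=o(N^{-1})$.

By Plancherel's theorem, $\int H_\gamma^2\sim v_N$ and $\int H_\beta^2=o(v_N)$. For fixed $\eta$, $b_\gamma(\xi-\eta)/b_\gamma(\xi)\to1$ as $|\xi|\to\infty$, so Plancherel's theorem also gives
$$\int H_\gamma(y)^2|e^{i\eta y}-1|^2dy=o(v_N)+O(T^{2\gamma})=o(v_N).$$
By Lévy's continuity theorem, the probability density $H_\gamma^2/\int H_\gamma^2$ concentrates at zero. The densities $q_G$ are uniformly bounded and uniformly Lipschitz. Therefore, uniformly in $G$,
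$$NE\Delta_\gamma^2\le\{q_G(0)+o(1)\}v_N,\qquad NE\Delta_\beta^2=o(v_N).$$

The projected plug-in map is bounded, and it is smooth near the true values for $G\in\mathcal U_\epsilon$ when $\epsilon$ is small. Hence
$$\hat d_T-d_G=\frac{d_G}{\gamma-\beta}\Big(\frac{\Delta_\beta}{M_\beta}-\frac{\Delta_\gamma}{M_\gamma}\Big)+O(\Delta_\beta^2+\Delta_\gamma^2) \tag{19}$$
with a uniform constant. It follows that
$$\limsup_{N\to\infty}\frac N{v_N}\sup_{G\in\mathcal U_\epsilon}E_G(\hat d_T-d_G)^2\le\sup_{G\in\mathcal U_\epsilon}\frac{d_G^2\,q_G(0)}{(\gamma-\beta)^2M_\gamma(G)^2}.$$
The right side tends to $C_*$ as $\epsilon\to0$.

If $\gamma<-1/2$, then $\int H_\beta^2$ and $\int H_\gamma^2$ stay bounded, and (19) gives the rate $N^{-1}$. ∎

**Proof of Theorem 4.1.** Suppose some estimation problem admits F-modeling. Let $G_0$ be the point mass at $\lambda_0$. For every $x\in\Omega$, the pair $(G_0,x)$ is regular with $d_0=\tau(\lambda_0)$. Lemma A.2(b) gives a function $h_x$ such that
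$$\partial_dL(d_0,\lambda)=\int_{\Omega-x}\kappa_x(u)e^{-\lambda^Tu}du,\qquad\kappa_x(u)=h_x(x+u)\,\omega(x+u)/\omega(x).$$
Extend $\kappa_x$ by zero. By uniqueness of Laplace transforms, it does not depend on $x$. It therefore vanishes almost everywhere outside the intersection of the sets $\Omega-x$ over a countable dense set of $x$.

Any $u$ in this intersection satisfies $\overline\Omega+u\subset\overline\Omega$. Taking interiors shows that $u\in\mathcal C$. If the convex set $\mathcal C$ had no interior point, it would be a null set. Then $\partial_dL(d_0,\cdot)$ would vanish identically, which is impossible because $\tau$ is not constant.

Conversely, let $\zeta$ be a smooth probability density with compact support in $\mathcal C$, and put $W(\lambda)=\int\zeta(u)e^{-\lambda^Tu}du$. Take $\tau(\lambda)=\lambda_1$ and $L(d,\lambda)=W(\lambda)(d-\lambda_1)^2$. The Laplace transform of $\partial_1\zeta$ is $\lambda_1W(\lambda)$, so
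$$d_G=\frac{\int\partial_1\zeta(t-x)\,\omega(t)^{-1}dF_G(t)}{\int\zeta(t-x)\,\omega(t)^{-1}dF_G(t)}.$$
Both integrands are bounded, and the denominator is bounded away from zero on $\mathcal U_\epsilon(K)$. The ratio of sample means, with its denominator truncated below at that bound, satisfies (3). ∎

**Proof of Theorem 4.2.** Put $y=\nu\operatorname{tr}(\hat\Sigma^{-1}\Sigma-I_p)$. Then $|\hat\Sigma^{-1}\Sigma|^\nu\le e^y$, with equality only at $\hat\Sigma=\Sigma$. If $y\ge1$, then $L\ge1$. Otherwise $L\ge1-e^y(1-y)\ge0$, and the first inequality is strict unless $\hat\Sigma=\Sigma$.

Let $m_0=E(|\Sigma|^\nu\mid S_0)$ and $\bar\Sigma=E(|\Sigma|^\nu\Sigma\mid S_0)/m_0$. The posterior risk equals
$$1-m_0|\bar\Sigma|^{-\nu}\{1-L(\hat\Sigma,\bar\Sigma)\},$$
so the Bayes rule is $\bar\Sigma$.

The conditional density of $S$ satisfies, for $U\succ0$,
$$|S_0+U|^{\nu-k/2}p(S_0+U\mid\Sigma)=|S_0|^{\nu-k/2}p(S_0\mid\Sigma)\,e^{-k\operatorname{tr}(\Sigma^{-1}U)/2}.$$
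The exponential factor is an unnormalized $W_p(p+1,\Sigma/k)$ density. Its integral is a constant multiple of $|\Sigma|^\nu$, and its mean is $(p+1)\Sigma/k$. Integrating over $U$ and then over the prior shows that the expression in braces in the theorem equals $(p+1)\bar\Sigma/k$. ∎
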